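# Likelihood-Free Hypothesis Testing with Unequal Sample Sizes via Pooled Witness Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

In likelihood-free hypothesis testing, each of $M$ distributions is known only through a training sample, and we must decide which of them generated a test sample. Training samples often differ greatly in size. For arbitrary distributions on a large alphabet, the feasible sizes have been described only up to logarithmic factors, even for two classes and constant error probability. We determine them up to universal constants, for all sample sizes and error probabilities, and for a number of classes that may be exponential in the alphabet size. The answer has one inequality per class. The $\ell$-th smallest training sample must support an error exponent of order $\log(\ell/\delta)$, where a union bound would ask for $\log(M/\delta)$, and the smallest training sample may be replaced by the test sample. Our test uses a self-normalized witness function, whose normalization it learns from the classes that have not yet been eliminated. We also give the corresponding characterization for Hölder densities.

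## 1 Introduction

Likelihood-free hypothesis testing asks which of several unknown distributions $p_1,\dots,p_M$ produced a given dataset. We observe $n_j$ training points from each $p_j$, and $m$ test points that all come from one distribution $p_{j^*}$. The goal is to find $j^*$ with error probability at most $\delta$, given that the distributions are $\varepsilon$ apart in total variation. This is a basic model of simulation-based inference (Cranmer et al., 2020), where the training points are simulator outputs. It also models the attribution of a document to one of several sources.

The problem goes back to Ziv (1988) and Gutman (1989), who studied error exponents on a fixed alphabet. Kelly et al. (2013) and Huang and Meyn (2012) let the alphabet size $k$ grow. Gerber and Polyanskiy (2024) found the trade-off between training and test sizes as a function of $k$ and $\varepsilon$, and Gerber et al. (2023) obtained near-optimal dependence on $\delta$. These large-alphabet results concern two classes with $n_1=n_2$. Gerber and Polyanskiy leave the dependence on $M$ as an open problem.

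Equal training sizes are a real restriction. Simulators differ in cost, and class frequencies often have a long tail. Cutting every sample down to the smallest can increase the required test size polynomially, and it fails altogether if one class has no training data.

The closest earlier work is that of Kumar et al. (2026), who allow $n_1\ne n_2$. Their main theorem describes the feasible triples $(n_1,n_2,m)$ at constant error, up to factors logarithmic in $k$, and an appendix extends it to more hypotheses. Bounds tight to constants are known for the special case $M=2$, $n_1=0$, which is closeness testing (Chan et al., 2014; Bhattacharya and Valiant, 2015; Diakonikolas and Kane, 2016; Diakonikolas et al., 2021).

This paper determines the whole region of feasible $(n_1,\dots,n_M,m)$, with constants that do not depend on $k$, $M$, $\varepsilon$ or $\delta$. For two classes, this removes the logarithmic gap and gives the optimal dependence on $\delta$. For many classes, a union bound over optimal two-class tests is not enough, for two reasons. It makes a small class pay for a comparison with every larger class. It also ignores that classes which are hard to tell apart carry information about one another. Our test avoids both losses, and we prove a matching lower bound.

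## 2 Preliminaries

Throughout, $c$ and $C$ are positive universal constants that may change from line to line. We write $x\gtrsim y$ for $x\ge cy$, and $\operatorname{med}$ for the median of three numbers.

### 2.1 The testing problem

**Setting 1.** Let $k,M\ge2$, $\varepsilon\in(0,1/8]$ and $\delta\in(0,1/3]$. The unknown distributions $p_1,\dots,p_M$ on $[k]$ satisfy $\mathrm{TV}(p_j,p_{j'})\ge\varepsilon$ for $j\ne j'$. We observe independent samples consisting of $n_j$ i.i.d. points from each $p_j$, and $m$ i.i.d. points from $r=p_{j^*}$. The classes are indexed so that
$$0\le n_1\le n_2\le\dots\le n_M.$$
The sizes are *feasible* if some test, possibly randomized, outputs $j^*$ with probability at least $1-\delta$ for all such $p_1,\dots,p_M$ and all $j^*$.

### 2.2 Error exponents

**Definition 2.1.** For $s,m,N\ge0$, put $t=\min\{s,m\}$ and
$$\mathcal E(s,m,N)=\min\left\{\varepsilon^2t,\ \frac{\varepsilon^4st}{k},\ \frac{\varepsilon^4stN}{k^2}\right\}.\tag{1}$$
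The *exponents* of the sample sizes are
$$E_1=\mathcal E\bigl(\operatorname{med}(n_1,n_2,m),\,m,\,m+n_2\bigr),\qquad E_\ell=\mathcal E(n_\ell,\,m,\,m+\ell n_\ell)\quad(2\le\ell\le M).$$

The function $\mathcal E$ is nondecreasing in each argument, so $E_1\le\dots\le E_M$. For $\kappa\in[0,1]$,
$$\kappa^3\mathcal E(s,m,N)\le\mathcal E(\kappa s,\kappa m,\kappa N)\le\kappa\,\mathcal E(s,m,N).\tag{2}$$
A constant factor in the exponents therefore corresponds to a constant factor in the sample sizes.

Our tail bounds will be expressed through
$$\rho(s)=\frac{\varepsilon^2}{k+s},\qquad U(s,N)=\min\left\{\frac{k}{s^2},\frac1{\min\{k,N\}}\right\}.$$
Treating $s\ge k$ and $s\le k$ separately gives
$$st\,\min\left\{\rho(s),\frac{\rho(s)^2}{U(s,N)}\right\}\ge\frac14\,\mathcal E(s,m,N).\tag{3}$$

### 2.3 Poisson budgets

For $\nu\in[0,\infty)^k$, let $\mathrm{Poi}(\nu)$ be the law of a vector of independent Poisson counts with means $\nu_i$. We say that a distribution $p$ has *budget* $n$ if we observe one draw from $\mathrm{Poi}(np)$. Random thinning splits a budget into independent parts of any real sizes that sum to at most $n$.

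A sample of $n$ points simulates a budget of $n/4$, except on an event of probability
$$\Pr(\mathrm{Poi}(n/4)>n)\le e^{-n/2}.\tag{4}$$

## 3 Sample complexity with unequal sample sizes

Our main result says that the exponents determine feasibility.

**Theorem 3.1.** *There are universal constants $c,C>0$ such that the following hold in Setting 1.*

*(i) If $E_\ell\ge C\log(\ell/\delta)$ for every $\ell\in[M]$, the sizes are feasible.*

*(ii) If the sizes are feasible and $M\le2e^{k/1000}$, then $E_\ell\ge c\log(\ell/\delta)$ for every $\ell\in[M]$.*

Part (ii) needs a restriction of the form $\log M=O(k)$. With unlimited training data, $m=O((k+\log(1/\delta))/\varepsilon^2)$ points suffice to learn $r$, and hence to classify, however large $M$ is.

The next three subsections build the test. Part (i) is proved in Appendix B and part (ii) in Appendix C.

### 3.1 A witness statistic

To compare two candidates $p$ and $q$, fix $0<t\le s$ and a *side intensity* $\nu\in[0,\infty)^k$. Take independent count vectors
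$$X\sim\mathrm{Poi}(sp),\quad Y\sim\mathrm{Poi}(sq),\quad F\sim\mathrm{Poi}(\nu),$$
$$X'\sim\mathrm{Poi}(tp),\quad Y'\sim\mathrm{Poi}(tq),\quad Z\sim\mathrm{Poi}(2tr).$$
With the convention $0/0=0$, define
$$f_i=\frac{X_i-Y_i}{X_i+Y_i+F_i},\qquad T=\sum_{i=1}^kf_i\,(Z_i-X_i'-Y_i').\tag{5}$$
Exchanging the candidates changes the sign of $T$.

Let $\lambda_i=\nu_i+s(p_i+q_i)$. Then
$$\mathbb E\,T=st\sum_i\frac{1-e^{-\lambda_i}}{\lambda_i}\left[(r_i-q_i)^2-(r_i-p_i)^2\right].$$
Thus $T$ estimates a difference of squared maximum mean discrepancies, as in Bounliphone et al. (2016), for a diagonal kernel that gives less weight to frequent symbols.

Normalizing by observed counts follows Acharya et al. (2012) and Chan et al. (2014). Using extra points to reduce the weight of frequent symbols is the flattening idea of Huang and Meyn (2012) and Diakonikolas and Kane (2016). Training a witness on one part of the data and evaluating it on another is the approach of Gerber et al. (2023). We need an exponential bound for this combination that holds for *every* side intensity.

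**Lemma 3.2.** *Suppose $r=p$, and define the signal and the noise by*
$$S=\sum_i\frac{(p_i-q_i)^2}{1+\lambda_i},\qquad R=\sum_i\frac{\min\{p_i,q_i\}^2}{1+\lambda_i}.$$
*For all $\rho,U>0$ with $U\ge\min\{R,k/s^2\}$,*
$$\Pr\left(T\le st\left(\frac S2-\frac\rho4\right)\right)\le\exp\left(-c\,st\min\left\{\rho,\frac{\rho^2}U\right\}\right).$$

The proof is in Appendix A. By the Cauchy–Schwarz inequality,
$$S\ge\frac{4\,\mathrm{TV}(p,q)^2}{k+2s+\sum_i\nu_i}.\tag{6}$$
So $O(k)$ side points from any source cost only a constant factor in the guaranteed signal, while they may greatly reduce the noise.

### 3.2 Two classes

With two classes, the side points come from the test sample and the larger training sample. If the smaller training sample is the smallest of the three, we discard it and test whether $r=p_2$.

**Proposition 3.3.** *Let $\mathrm{TV}(p_1,p_2)\ge\varepsilon$ and $r\in\{p_1,p_2\}$. Given budgets $n_1\le n_2$ and $m$, there is a test with error probability at most*
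$$\exp\bigl(-c\,\mathcal E(\operatorname{med}(n_1,n_2,m),m,m+n_2)\bigr).$$
*If $n_1<\min\{n_2,m\}$, it uses no training data from $p_1$.*

For $s=\operatorname{med}(n_1,n_2,m)$ we have $t=\min\{n_2,m\}$, and $st$ is within a factor of two of $\min\{n_2^2,\,m(n_1+m)\}$. Theorem 3.1 therefore takes the following form.

**Corollary 3.4.** *Let $M=2$ and $\omega=\max\{1,k/(m+n_2)\}$. Up to universal constants, the sizes are feasible if and only if*
$$\min\{n_2,m\}\gtrsim\frac{\log(1/\delta)}{\varepsilon^2}\qquad\text{and}\qquad\min\{n_2^2,\ m(n_1+m)\}\gtrsim\frac{k\omega\log(1/\delta)}{\varepsilon^4}.$$

At $\delta=1/3$, these conditions become $m\gtrsim\varepsilon^{-2}$, $n_2\gtrsim\sqrt{k\omega}/\varepsilon^2$ and $m(n_1+m)\gtrsim k\omega/\varepsilon^4$. This is the form of the region that Kumar et al. (2026, Theorem 1) establish up to logarithmic factors.

### 3.3 Many classes

First consider classes with a common budget $n$. We eliminate candidates in rounds of increasing accuracy, as is common in best-arm identification (Even-Dar et al., 2006). The side points for each round include points pooled from the survivors. Every survivor is close to $r$ at the accuracy of the preceding round, so the pool reveals which symbols are frequent under $r$. Many survivors make the union bound larger, but they also make the noise smaller.

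**Proposition 3.5.** *Suppose that $h$ classes each have budget $n$, and that the test distribution $r$ has budget $m$. Suppose one class equals $r$ and the others are at least $\varepsilon$ from it. If*
$$\mathcal E(n,m,m+h'n)\ge C\log(h'/\delta)\qquad\text{for all }h'\in[h],$$
*then there is a test with error probability at most $\delta/4$.*

For general sizes, the test has three phases, which use independent data.

1. Group classes $2,\dots,M$ into bands of comparable budget. Select one candidate from each band by Proposition 3.5.
2. Go through the bands from the largest budget to the smallest. The current winner meets the next candidate in the test of Proposition 3.3.
3. Compare the last winner with class 1, again by Proposition 3.3.

In the second phase, a candidate meets at most one opponent from a larger band. This is why a small class does not pay for the number of larger ones. Each meeting needs fresh data, which we can afford because the exponents grow geometrically across the bands.

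### 3.4 Smooth densities

Fix $\alpha>0$, a dimension $d$, and $C_0>1$. Let $\mathcal H$ be the class of densities on $[0,1]^d$ whose derivatives of order at most $\lceil\alpha\rceil-1$ are bounded by $C_0$, and whose derivatives of that top order are $(\alpha-\lceil\alpha\rceil+1)$-Hölder with constant $C_0$. After binning, such a density has no unusually frequent symbols, and the third term of (1) disappears.

**Theorem 3.6.** *In Setting 1, let $p_1,\dots,p_M$ instead belong to $\mathcal H$. Define the exponents with $k=\varepsilon^{-d/\alpha}$ and with the third term of (1) omitted. There are constants $\varepsilon_0,c,C>0$, depending only on $(\alpha,d,C_0)$, such that both parts of Theorem 3.1 hold for $\varepsilon\le\varepsilon_0$, with the restriction in part (ii) replaced by $M\le2e^{ck}$.*

The proof is in Appendix D.

## 4 Comparison of sample-size profiles

**The cost of balancing.** Fix $\varepsilon$ and $\delta$, and let $M=2$, $n_1=k^{2/3}$ and $n_2=k$. The required test size has order $k^{1/3}$. If the larger training sample is first cut down to order $k^{2/3}$, the required test size rises to order $k^{2/3}$.

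**A class without data.** Taking $n_1=0$ gives the test a "none of the above" answer. For $M=2$ and $n_2=m=n$, Theorem 3.1 gives
$$n\gtrsim\frac{\log(1/\delta)}{\varepsilon^2}+\frac{\sqrt{k\log(1/\delta)}}{\varepsilon^2}+\frac{k^{2/3}\log^{1/3}(1/\delta)}{\varepsilon^{4/3}}.$$
This agrees with the sample complexity of closeness testing found by Diakonikolas et al. (2021).

**A long tail.** Suppose that test data are plentiful, so that $m\ge\max\{k,n_M\}$. Then there is no condition on $n_1$, and the other conditions are
$$n_\ell\gtrsim\frac{\sqrt{k\log(\ell/\delta)}+\log(\ell/\delta)}{\varepsilon^2},\qquad 2\le\ell\le M.$$
Any fixed number of the smallest classes need only as much data, up to a constant, as in a two-class problem. This remains true when there are exponentially many other classes.

## 5 Conclusion

We have characterized the feasible sample sizes for likelihood-free hypothesis testing on a finite alphabet, up to universal constants, and have given the analogous result for Hölder densities. The dependence on the error probability is decided by the test sample and the two smallest training samples. Each further class contributes one condition, which depends on its own size and its rank.

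The lower bound does not cover $M>2e^{k/1000}$, where the geometry of the simplex begins to limit the number of close competitors. We have also used a single error probability for all classes, and have not tried to optimize constants.

## A Proof of the tail bound (Lemma 3.2)

We show that there is a universal $\eta_0\in(0,1/3]$ such that
$$\log\mathbb E\,e^{-\eta T}\le-\tfrac12\eta\,stS+C\eta^2st\min\{R,k/s^2\}\qquad(0\le\eta\le\eta_0).\tag{7}$$
Markov's inequality then bounds the probability in the lemma by $\exp(-\eta st\rho/4+C\eta^2stU)$. Choosing $\eta=\min\{\eta_0,\rho/(8CU)\}$ gives the result.

The summands of $T$ are independent. Fix a symbol with $\lambda_i>0$, since the others contribute nothing, and drop the index $i$. Put $u=s(p-q)$ and $v=s(p+q)$, so that $|u|\le v\le\lambda$.

**Conditioning on the witness.** We have $|f|\le1$, and $e^x-1\le x+x^2$ for $|x|\le1$. Hence
$$\log\mathbb E\bigl[e^{-\eta f(Z-X'-Y')}\mid f\bigr]=2tp\,(e^{-\eta f}-1)+t(p+q)(e^{\eta f}-1)\le\frac ts\,H,$$
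where $H=-\eta uf+3\eta^2vf^2$. As $t\le s$, Jensen's inequality gives $\mathbb E\,e^{(t/s)H}\le(\mathbb E\,e^H)^{t/s}$. It remains to bound $\mathbb E\,e^H$.

Let $W=X+Y+F\sim\mathrm{Poi}(\lambda)$. Given a value $W\ge1$, the witness $f$ is the average of $W$ i.i.d. variables in $\{-1,0,1\}$, with mean $u/\lambda$ and mean absolute value $v/\lambda$. Therefore
$$\mathbb Ef=u\,\frac{1-e^{-\lambda}}\lambda,\qquad\mathbb Ef^2\le\mathbb E|f|\le v\,\frac{1-e^{-\lambda}}\lambda.$$
Since $(1-e^{-\lambda})/\lambda$ lies between $1/(1+\lambda)$ and $2/(1+\lambda)$,
$$u\,\mathbb Ef\ge\frac{u^2}{1+\lambda},\qquad\mathbb Ef^2\le\frac{2v}{1+\lambda}.\tag{8}$$

**Symbols with $v\le1$.** Here $|H|\le2\eta v|f|\le1$. By (8),
$$\log\mathbb E\,e^H\le\mathbb EH+\mathbb EH^2\le-\frac{\eta u^2}{1+\lambda}+\frac{14\eta^2v^2}{1+\lambda}.$$

**Symbols with $v>1$.** Hoeffding's inequality given $W$ shows that, for $0\le x\le2$,
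$$\Pr(|f-u/\lambda|>x)\le2\,\mathbb E\,e^{-Wx^2/2}=2\exp\bigl(-\lambda(1-e^{-x^2/2})\bigr)\le2e^{-\lambda x^2/5}.$$
The conditional bound is trivial when $W=0$, and the probability is zero for $x>2$. A sub-Gaussian tail implies a sub-Gaussian moment generating function after centering (Vershynin, 2018, Proposition 2.5.2 and Lemma 2.6.8). Thus, for a universal $C_1$,
$$\mathbb E\,e^{z(f-\mathbb Ef)}\le e^{C_1z^2/\lambda}\qquad\text{for all }z\in\mathbb R.$$

Let $\xi$ be an independent standard normal variable and put $z=-\eta u+\eta\sqrt{6v}\,\xi$. Then $e^H=\mathbb E_\xi\,e^{zf}$ and $z^2\le2\eta^2u^2+12\eta^2v\xi^2$. It follows that
$$\mathbb E\,e^H\le\exp\left(-\eta u\,\mathbb Ef+\frac{2C_1\eta^2u^2}\lambda\right)\mathbb E_\xi\exp\left(\eta\sqrt{6v}\,(\mathbb Ef)\,\xi+\frac{12C_1\eta^2v}\lambda\,\xi^2\right).$$
For $0\le y\le1/4$ we have $\mathbb E\,e^{x\xi+y\xi^2}\le e^{x^2+2y}$. This applies once $\eta_0$ is small, because $v\le\lambda$. Using $v(\mathbb Ef)^2\le u^2/\lambda$, $\lambda>1$ and (8), we get
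$$\log\mathbb E\,e^H\le-(\eta-C\eta^2)\frac{u^2}{1+\lambda}+C\eta^2\frac v\lambda.$$
Moreover, $v/\lambda\le\min\{1,\,2v^2/(1+\lambda)\}$.

**Summing over symbols.** We have $v^2\le8s^2\min\{p,q\}^2+2u^2$. Both cases therefore give
$$\log\mathbb E\,e^H\le-(\eta-C\eta^2)\frac{u^2}{1+\lambda}+C\eta^2\min\left\{1,\frac{s^2\min\{p,q\}^2}{1+\lambda}\right\}.$$
Take $\eta_0\le1/(2C)$, multiply by $t/s$, and sum over the $k$ symbols. This proves (7). ∎

## B Proof of the upper bound

### B.1 Two classes (Proposition 3.3)

Let $s=\operatorname{med}(n_1,n_2,m)$, $t=\min\{n_2,m\}$ and $N=m+n_2$. We may assume $t>0$. Use the statistic (5) with sizes $(s/5,t/5)$ and side intensity
$$\nu=\tfrac15\bigl(\min\{m,k\}\,r+\min\{n_2,k\}\,p_2\bigr).$$

In both cases below, $r$ and $p_2$ belong to the pair $\{p,q\}$. Thus $\min\{p_i,q_i\}$ is at most both $r_i$ and $p_{2,i}$, and
$$R\le\frac5{\min\{k,\max\{m,n_2\}\}}\le\frac{10}{\min\{k,N\}}.$$
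We may therefore apply Lemma 3.2 with $\rho=\rho(s)$ and $U=25\,U(s,N)$. By (3), its failure probability is at most $e^{-c\mathcal E(s,m,N)}$. By (6), $S\ge\rho$ whenever $\mathrm{TV}(p,q)\ge\varepsilon$.

**The case $n_1\ge\min\{n_2,m\}$.** Here $s=n_1$. Take $(p,q)=(p_1,p_2)$ and output 1 exactly when $T>0$. If $r=p_1$, the lemma gives $T>0$. If $r=p_2$, the lemma with the candidates exchanged gives $T<0$.

**The case $n_1<\min\{n_2,m\}$.** Here $s=t$. Take $(p,q)=(r,p_2)$, drawing $X$ and $X'$ from the test budget. The total use of that budget is at most $4t/5+m/5\le m$. Output 1 exactly when $T\ge st\rho/100$. If $r=p_1$, then $S\ge\rho$ and the lemma gives $T>st\rho/100$. If $r=p_2$, then $p=q=r$ and $S=0$. The lemma with the candidates exchanged then gives $T<st\rho/100$. ∎

### B.2 Pooled elimination (Proposition 3.5)

Put $t=\min\{n,m\}$, and for integers $\tau\ge0$ let
$$\phi_\tau=2^{-\tau}/8,\qquad\rho_\tau=16^\tau\rho(n).$$
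Choose $\tau_0\ge0$ with $\rho_{\tau_0+1}\ge1$. The rounds are run in the order $\tau=\tau_0,\dots,1,0$, each on fresh data.

**The procedure.** Let $A_\tau$ be the set of classes entering round $\tau$, with $A_{\tau_0}$ containing all $h$ classes. Let $h_\tau=|A_\tau|$, and let $\bar p_\tau$ be the average of their distributions. The side intensity in round $\tau$ is
$$\nu_\tau=\phi_\tau\min\{m,k\}\,r+\sum_{\sigma=\tau}^{\tau_0}\phi_\sigma\min\{h_\sigma n,k\}\,\bar p_\sigma.$$
It has total mass at most $3\phi_\tau k$, and $\nu_\tau\ge\nu_{\tau+1}$ coordinatewise.

Draw one $F$, one $Z$, and two count vectors for each class. For each ordered pair in $A_\tau$, let $T_{jj'}$ be the statistic (5) for $(p_j,p_{j'})$ with sizes $(\phi_\tau n,\phi_\tau t)$. Then $T_{jj'}=-T_{j'j}$. Eliminate $j$ if
$$T_{j'j}\ge\phi_\tau^2nt\,\rho_\tau/4\qquad\text{for some }j'\in A_\tau\setminus\{j\}.$$
After round 0, output any survivor. If no class survives some round, output an arbitrary class.

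The vector $F$ can be obtained by thinning a budget $2\phi_\tau n$ of each class and a test budget $\phi_\tau m$. Round $\tau$ thus uses at most $4\phi_\tau n$ from each class and $3\phi_\tau m$ from the test budget. Since $\sum_\tau\phi_\tau\le1/4$, the budgets suffice.

**Good rounds.** Let $S_\tau(j)$ be the signal of the pair $(r,p_j)$ in round $\tau$. Call the round *good* if $j^*\in A_\tau$ and
$$T_{j^*j}>\phi_\tau^2nt\left(\frac{S_\tau(j)}2-\frac{\rho_\tau}4\right)\qquad\text{for all }j\in A_\tau\setminus\{j^*\}.$$
In a good round $j^*$ survives, by antisymmetry, and every survivor has $S_\tau(j)<\rho_\tau$. By (6), $S_0(j)\ge\rho_0$ for every $j\ne j^*$. So if all rounds are good, the output is $j^*$.

**Bounding the noise.** Condition on the rounds before round $\tau$, and suppose they were good. Put $D_i=1+\nu_{\tau,i}+\phi_\tau nr_i$. For every pair $(r,p_j)$ in this round, the noise is at most $R_\tau=\sum_ir_i^2/D_i$.

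We claim that
$$\sum_i\frac{(r_i-p_{j,i})_+^2}{D_i}\le\rho_{\tau+1}\qquad\text{for all }j\in A_\tau.\tag{9}$$
For $\tau=\tau_0$, the left side is at most $1$. For $\tau<\tau_0$, each symbol with $p_{j,i}<r_i$ satisfies
$$1+\nu_{\tau+1,i}+\phi_{\tau+1}n(r_i+p_{j,i})\le D_i.$$
The left side of (9) is therefore at most $S_{\tau+1}(j)<\rho_{\tau+1}$, which proves the claim.

By convexity, (9) also holds with $\bar p_\tau$ in place of $p_j$. Since $r_i^2\le2\bar p_{\tau,i}^2+2(r_i-\bar p_{\tau,i})_+^2$,
$$R_\tau\le\frac2{\phi_\tau\min\{h_\tau n,k\}}+2\rho_{\tau+1}.$$
The test points in $\nu_\tau$ also give $R_\tau\le1/(\phi_\tau\min\{m,k\})$. With $N_\tau=m+h_\tau n$, the better of these two bounds yields
$$R_\tau\le\frac4{\phi_\tau\min\{k,N_\tau\}}+32\rho_\tau.$$

**The error probability.** We can now apply Lemma 3.2 with $\rho=\rho_\tau$ and $U=4U(n,N_\tau)/\phi_\tau^2+32\rho_\tau$. Its exponent is at least
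$$c\,nt\min\left\{\phi_\tau^2\rho_\tau,\ \frac{\phi_\tau^4\rho_\tau^2}{U(n,N_\tau)}\right\}\ge c'\,4^\tau\,\mathcal E(n,m,N_\tau),$$
where we used $\phi_\tau^2\rho_\tau=4^\tau\rho(n)/64$ and (3). If the constant in the hypothesis is large enough, the conditional probability that round $\tau$ is not good is at most
$$h_\tau(\delta/h_\tau)^{3\cdot4^\tau}\le\delta^{3\cdot4^\tau}.$$
These bounds sum to less than $\delta/4$. ∎

### B.3 Arbitrary sizes (Theorem 3.1(i))

We first pass to Poisson budgets. We have $n_\ell\ge E_\ell$ for $\ell\ge2$, and $m\ge E_1$. The first training sample will be used only if $n_1\ge\min\{n_2,m\}$, in which case $n_1\ge E_1$. By (4), the simulation of budgets fails with probability at most $\delta/4$ when $C$ is large.

This gives each of the three phases budgets $n_j/12$ and $m/12$. By (2), the exponents decrease by a factor of at most $12^3$. After adjusting $C$, we may therefore assume that each phase has budgets $n_j$ and $m$.

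**The bands.** Let $\Phi(n)=\mathcal E(n,m,m+n)$. From (1),
$$\Phi(n)\le\varepsilon^2m,\qquad\Phi(2n)\ge\min\{2\Phi(n),\varepsilon^2m\},\qquad\Phi(n_2)\ge E_1>0.$$
Let $G$ be the least integer $g\ge0$ with $\Phi(2^gn_2)=\varepsilon^2m$. Then
$$\Phi(2^gn_2)\ge2^{g-1}E_1\qquad(0\le g\le G).\tag{10}$$
For $g<G$, band $g$ consists of the classes $\ell\ge2$ with $2^gn_2\le n_\ell<2^{g+1}n_2$. Band $G$ consists of the remaining classes $\ell\ge2$.

**Phase 1.** In each nonempty band $g$, run the procedure of Proposition 3.5 with $n=2^gn_2$. The bands may share test data, because only the band containing $j^*$ needs to succeed.

We check the hypothesis for a band of size $h$. For $h'=1$, it follows from $\Phi(n)\ge E_1$. Let $2\le h'\le h$. The band contains a class with index greater than $h'$. If $g<G$, this gives $n_{h'}<2n$, and so $\mathcal E(n,m,m+h'n)\ge E_{h'}/8$ by (2). If $g=G$, then $\mathcal E(n,m,m+h'n)=\varepsilon^2m\ge E_{h'}$.

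Thus, if $j^*\ge2$, it becomes the candidate of its band except with probability $\delta/4$.

**Phase 2.** Put $\kappa_g=2^{-g/4}/8$, so that $\sum_g\kappa_g<1$. Start with the candidate of the highest nonempty band. At each lower nonempty band $g$, compare the current winner with that band's candidate by Proposition 3.3. Use fresh budgets $\kappa_g2^gn_2$ for both classes and $\kappa_gm$ for the test distribution.

Condition on the past, and suppose one of the two classes is $j^*$. By (2) and (10), it loses with probability at most
$$\exp\bigl(-c\kappa_g^3\Phi(2^gn_2)\bigr)\le\exp\bigl(-c'2^{g/4}E_1\bigr).$$
For large $C$, the sum over $g$ is at most $\delta/4$.

**Phase 3.** Compare class 1 with the last winner, using budgets $n_1$, $n_2$ and $m$. Outside the preceding failure events, one of these two classes is $j^*$. Proposition 3.3 bounds the error by $e^{-cE_1}\le\delta/4$.

The four failure probabilities sum to at most $\delta$. ∎

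## C Proof of the lower bound (Theorem 3.1(ii))

The construction combines the paired perturbations of Paninski (2008) with frequent symbols shared by all distributions, as in Valiant (2011) and Diakonikolas and Kane (2016).

Since $E_\ell\ge E_1$ and $\log16\le3\log(1/\delta)$, it suffices to prove $E_\ell\ge c\Lambda$ in two cases:

- $\ell=1$, with $\Lambda=\log(1/\delta)$;
- $\ell\ge16$, with $\Lambda=\log\ell$.

Fix such an $\ell$. Write $E_\ell=\mathcal E(s,m,N)$ as in Definition 2.1, and put $t=\min\{s,m\}$ and $J=\max\{\ell,2\}$.

We use two standard testing inequalities. Suppose a test distinguishes laws $P_1,\dots,P_J$ with error at most $\delta'\le0.4$ under each. For $J=2$, data processing gives
$$\mathrm{KL}(P_2\|P_1)\ge(1-2\delta')\log\frac{1-\delta'}{\delta'}\ge c\log\frac1{\delta'}.\tag{11}$$
For $J\ge16$, Fano's inequality gives
$$\max_j\mathrm{KL}(P_j\|P_1)\ge0.6\log J-\log2\ge c\log J.\tag{12}$$

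### C.1 The hypotheses

Let $B=\lfloor k/2\rfloor$ if $M=2$, and $B=\lfloor k/4\rfloor$ otherwise. The restriction on $M$ forces $k>400$ when $M\ge3$, so $B\ge k/5$ in both cases. Arrange $2B$ symbols into $B$ blocks of two. Put $a=1/(2B)$ and $\beta=4\varepsilon\le1/2$.

For $\theta\in\{-1,0,1\}^B$, let $q_\theta$ give masses $a(1+\beta\theta(i))$ and $a(1-\beta\theta(i))$ to the symbols of block $i$. Then
$$\mathrm{TV}(q_\theta,q_{\theta'})=a\beta\sum_i|\theta(i)-\theta'(i)|,\qquad\mathrm{KL}(q_\theta\|q_{\theta'})\le\chi^2(q_\theta\|q_{\theta'})\le8\beta^2.\tag{13}$$

Call a family of vectors in $\{\pm1\}^B$ *spread* if any two differ in at least $0.4B$ coordinates. We have $M\le2e^{B/200}$. By Hoeffding's inequality, a family of at most $M$ independent uniform vectors fails to be spread with probability at most
$$\tfrac12M^2e^{-B/50}\le8/M^2.\tag{14}$$

Classes $1,\dots,J$ are *active*. If there are other classes, then $M\ge3$, and (14) provides a spread family. Give those classes the corresponding fixed distributions on $2B$ further symbols. They are $\varepsilon$-separated from one another and from all active classes. Their samples carry no information, so we omit them.

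Index the test sample by $0$, and let sample $u\in\{0,\dots,J\}$ have parameter $\theta_u$. Define the hypothesis $H_j$, under which $j^*=j$, as follows. "Random" means independent and uniform on $\{\pm1\}^B$.

| Case | Condition | Training sizes | Parameters under $H_j$ |
|---|---|---|---|
| I | $n_J\le m$ | $s$ each | $\theta_0=\theta_j=0$; the others random |
| II | $\ell\ge16$, $n_\ell>m$ | $s$ each | $\theta_1,\dots,\theta_J$ random; $\theta_0=\theta_j$ |
| III | $\ell=1$, $n_2>m$ | $s$ and $n_2$ | $\theta_1$ random; $\theta_2=0$; $\theta_0=\theta_j$ |

The test size is always $m$. Denote the sizes by $s_0,\dots,s_J$. Each is at least the original size, so they remain feasible. Each is also at least $t$, and their sum lies in $[N,2N]$. We have $t=s$ in Case I and $t=m$ in Cases II and III.

### C.2 The first term

Fix the random vectors, using the same ones under every hypothesis, and choosing a spread family if $J\ge16$. By (13), the classes are $\varepsilon$-separated. The hypotheses $H_j$ and $H_1$ differ in the laws of at most two samples, each of size $t$. Their divergence is therefore at most $16\beta^2t$. By (11) or (12),
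$$\varepsilon^2t\ge c_1\Lambda\tag{15}$$
for a universal $c_1>0$.

If $s>k/\varepsilon^2$, then $N\ge s>k$, so $E_\ell=\varepsilon^2t$ and we are done. From now on, assume $s\le k/\varepsilon^2$. It remains to show that
$$\frac{\varepsilon^4st\min\{k,N\}}{k^2}\ge c\Lambda.\tag{16}$$

### C.3 A Poisson experiment

By (15), and since $\Lambda>1$ and $J+1\le2e^\Lambda$, there is a universal $K\ge2$ with
$$(J+1)e^{-Kt/8}+e^{-Kt/120}\le e^{-\Lambda}/10.\tag{17}$$
Put $N_*=K\sum_us_u$, so that $KN\le N_*\le2KN$. Draw the parameters at random as in the table.

If $N_*\le2B$, also make each block a *decoy* independently with probability $\pi=N_*/(40B)$. On a decoy block, replace both masses by $b=1/N_*\ge a$, in every active class and in the test distribution. If $N_*>2B$, use no decoys.

The resulting mass vectors have a common total $\Omega\ge1$. For each $u$, we observe Poisson counts with intensity $Ks_u$ times the mass vector of sample $u$. Let $P_j$ be the marginal law of all these counts under $H_j$.

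Given the mass vectors, the counts are equivalent to $\mathrm{Poi}(Ks_u\Omega)$ independent points from each normalized distribution. We can run the assumed test on them, and its guarantee applies unless one of the following occurs.

- Some sample has fewer than $s_u$ points. This has probability at most $(J+1)e^{-Kt/8}$.
- There are more than $N_*/20$ decoys. When decoys are used, their mean number is $N_*/40$, so this has probability at most $e^{-N_*/120}\le e^{-Kt/120}$.
- We have $J\ge16$ and the random vectors are not spread. By (14), this has probability at most $1/32$.

Indeed, outside these events there are at most $B/10$ decoys and $\Omega\le1.1$. For any two active classes, the sum of $|\theta(i)-\theta'(i)|$ over the other blocks is at least $0.6B$. Their total variation distance is thus at least $0.3\beta/1.1\ge\varepsilon$.

By (17), we obtain a test of $P_1,\dots,P_J$ with error at most $1.1\delta$ when $\ell=1$, and at most $0.4$ when $\ell\ge16$. Hence
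$$\max_j\mathrm{KL}(P_j\|P_1)\ge c\Lambda.\tag{18}$$

### C.4 Bounding the divergence

Each $P_j$ is a product over the $B$ blocks, so $\mathrm{KL}(P_j\|P_1)$ is at most $B$ times the $\chi^2$ divergence for one block.

Let $L_j$ be the law under $H_j$ of the counts in a block that is not a decoy. For any $b>0$, let $Q_b$ be their law when both symbols have mass $b$ in every sample. Poisson mass functions satisfy
$$\sum_z\frac{\mathrm{Poi}_\mu(z)\,\mathrm{Poi}_{\mu'}(z)}{\mathrm{Poi}_{\mu_0}(z)}=\exp\frac{(\mu-\mu_0)(\mu'-\mu_0)}{\mu_0}.$$
Applying this to both symbols and all samples gives
$$\sum\frac{L_jL_{j'}}{Q_b}=A\;\mathbb E\exp\Bigl(K\gamma\sum_us_u\theta_u\theta_u'\Bigr),\qquad A=e^{2N_*(a-b)^2/b},\quad\gamma=\frac{2a^2\beta^2}b.$$
Here $\theta$ and $\theta'$ are independent draws of the parameters of this block under $H_j$ and $H_{j'}$.

Put $x=Ks\gamma$ and $y=Kt\gamma\le x$. For $j\ne1$, expanding the square yields
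$$\sum\frac{(L_j-L_1)^2}{Q_b}=\begin{cases}2A\cosh^{J-2}(x)\,(\cosh x-1)&\text{in Case I},\\ 2A\cosh^{J-1}(x)\,\sinh x\,\sinh y&\text{in Case II},\\ A\,(\cosh(x+y)-\cosh x)&\text{in Case III}.\end{cases}$$
In Case II, each diagonal term is $A\cosh^{J-1}(x)\cosh(x+y)$. The cross term is $A\cosh^J(x)\cosh y$, because the signs $\theta_1\theta_1',\dots,\theta_J\theta_J'$ and $\theta_j\theta_1'$ are independent. In all three cases,
$$\sum\frac{(L_j-L_1)^2}{Q_b}\le2A\,xy\,e^{(J+1)x}.\tag{19}$$

**With decoys.** Take $b=1/N_*$. Since $a\le b$, we have $A\le e^2$ and $Jx\le N_*\gamma\le2$. The law of a block is $\pi Q_b+(1-\pi)L_j\ge\pi Q_b$. By (19),
$$\mathrm{KL}(P_j\|P_1)\le\frac{CBxy}\pi\le C\,\frac{\varepsilon^4stN}{k^2}.$$
Here $N\le N_*\le k$, so (18) gives (16).

**Without decoys.** Delete every sample that is independent of the rest and has the same law under $H_1$ and $H_j$. This leaves samples $\{1,j\}$ in Case I, $\{0,1,j\}$ in Case II, and $\{0,1\}$ in Case III. Their total budget $N'$ is at most $3Ks$. The calculation leading to (19) holds for these samples, with $J=2$ and with $N'$ in place of $N_*$.

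Take $b=a\sqrt{1-\beta^2}$, so that $b\ge a/2$ and $a-b\le a\beta^2$. Since $s\le k/\varepsilon^2$, the quantities $N'a\beta^2$, $A$ and $x$ are bounded by universal constants.

Let $W_u$ be the total count of sample $u$ in the block. The likelihood ratios against $Q_b$ for the parameters $\theta$ and $-\theta$ have product
$$e^{-4N'(a-b)}\prod_u\left(\frac{a^2(1-\beta^2\theta_u^2)}{b^2}\right)^{W_u}\ge e^{-4N'(a-b)}.$$
The prior is invariant under $\theta\mapsto-\theta$. The inequality of arithmetic and geometric means therefore gives $L_1\ge e^{-2N'(a-b)}Q_b\ge cQ_b$. By (19),
$$\mathrm{KL}(P_j\|P_1)\le CBxy\le C\,\frac{\varepsilon^4st}k.\tag{20}$$
Here $N\ge N_*/(2K)\ge k/(5K)$, so (18) again gives (16). ∎

## D Proof for smooth densities (Theorem 3.6)

In this section, constants may depend on $(\alpha,d,C_0)$. The passage between smooth densities and histograms follows Ingster (1987) and Arias-Castro et al. (2018).

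**Upper bound.** Partition $[0,1]^d$ into cubes of side comparable to $\varepsilon^{1/\alpha}$. Choose them small enough that every difference $g$ of two members of $\mathcal H$ is uniformly within $\varepsilon/2$ of its piecewise Taylor polynomial $\tilde g$, of degree less than $\alpha$.

Divide each cube into a fixed number of congruent subcubes, and let $\Pi$ average over subcubes. Polynomials of bounded degree form a finite-dimensional space, so we can choose this number to make $\|\Pi\tilde g\|_1\ge\|\tilde g\|_1/2$ for all such $\tilde g$. If $\|g\|_1\ge2\varepsilon$, then
$$\|\Pi g\|_1\ge\tfrac12\left(2\varepsilon-\tfrac\varepsilon2\right)-\tfrac\varepsilon2=\tfrac\varepsilon4.$$

Binning thus produces $\varepsilon/8$-separated distributions on $k'$ symbols, with $k'$ comparable to $\varepsilon^{-d/\alpha}$ and all masses at most $C_0/k'$. The noise in Lemma 3.2 then satisfies $R\le C_0/k'$ for every side intensity. Appendices B.1 and B.2 therefore apply with $N=\infty$ in (1) and (3). The monotonicity, scaling and doubling properties used in Appendix B.3 also hold with $N=\infty$. This proves part (i).

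**Lower bound.** Fix a nonzero smooth function $\psi$, supported in the interior of the unit cube, with $\int\psi=0$ and $|\psi|\le1$. Partition $[0,1]^d$ into $2B$ congruent cubes, and let $\psi_i$ be $\psi$ translated and rescaled to cube $i$, with the same height. Put $\beta=8\varepsilon/\|\psi\|_1$ and
$$g_\theta=1+\beta\sum_{i=1}^B\theta(i)\psi_i.$$
For small $\varepsilon$ we have $\beta\le1/2$, and we can choose $B$ comparable to $\varepsilon^{-d/\alpha}$ so that every $g_\theta$ belongs to $\mathcal H$. With $q_\theta$ defined using this $\beta$,
$$\mathrm{TV}(g_\theta,g_{\theta'})=\tfrac12\|\psi\|_1\,\mathrm{TV}(q_\theta,q_{\theta'}).$$
So the active classes of Appendix C are again $\varepsilon$-separated. Give the inactive classes a fixed spread family of perturbations on the other $B$ cubes. This separates them from one another and from the active classes. For small $c$, the restriction on $M$ implies $M\le2e^{B/200}$, as (14) requires.

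A draw from $q_\theta$ can be turned into a draw from $g_\theta$ without knowing $\theta$. With probability $1/2$, output a uniform point of the last $B$ cubes. Otherwise, given the first or second symbol of block $i$, output a point of cube $i$ with density proportional to $1+\psi_i$ or $1-\psi_i$, respectively.

A test for $\mathcal H$ therefore yields a test for the hypotheses of Appendix C without decoys. Inequality (15) gives $\varepsilon^2t\ge c\Lambda$, which suffices when $s>k/\varepsilon^2$. Without decoys, the derivations of (18) and (20) hold for every value of $N_*$. For $s\le k/\varepsilon^2$, they give $\varepsilon^4st/k\ge c\Lambda$. This proves part (ii). ∎
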